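\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Learnability, List Learnability, and the Optimal\\ Erd\H{o}s--Hajnal Exponent for Bounded VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
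\maketitle

\begin{abstract}
Nguyen, Scott and Seymour proved that an $n$-vertex graph of VC dimension $d$ has a clique or an independent set of size $n^{c_d}$ for some $c_d>0$. The best known value of $c_d$ is exponentially small in $d$. We prove that one can take $c_d=1/(66d)$, which is optimal up to the constant. The proof is short and does not use their theorem. It runs the one-inclusion learner at all scales at once, and counts the outcomes with a new Sauer lemma for adaptive queries whose answers are delayed. It extends to edge colorings of bounded DS dimension.

We then ask whether list learnability forces similar structure, and show that it does not. For every $q\ge3$, we give explicit $q$-colorings of $2$-DS dimension at most $2$ in which every set that misses a color has size $n^{o(1)}$. Thus, for $k<q$, the $k$-list learnable colorings have the Erd\H{o}s--Hajnal property if and only if $k=1$.
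\end{abstract}

\section{Introduction}
\label{sec:intro}

Combinatorial dimensions tell us which hypothesis classes can be learned. The \emph{VC dimension} does this for two labels, and the \emph{Daniely--Shalev-Shwartz (DS) dimension} does it for any number of labels \cite{DS14,BCD22}. Charikar and Pabbaraju \cite{CP23} considered learners that may predict a list of $k$ labels, and proved that such learning is characterized by the \emph{$k$-DS dimension}. Statistically, the three settings are now known to behave alike: in each, a number of samples linear in the dimension suffices \cite{HLW94,Pab26}.

Learnability is also a strong structural assumption, and one of its most striking consequences lies in Ramsey theory. Call a set of vertices in a graph \emph{homogeneous} if it is a clique or an independent set. In a typical $n$-vertex graph, homogeneous sets have size $O(\log n)$. Erd\H{o}s and Hajnal \cite{EH89} conjectured that excluding any fixed induced subgraph raises this to a power of $n$, and they proved a bound of $2^{\Omega(\sqrt{\log n})}$.

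Suppose now that the neighborhoods of the vertices form a learnable class, say of VC dimension $d$. Fox, Pach and Suk \cite{FPS19} found homogeneous sets of size $2^{(\log n)^{1-o(1)}}$ in such graphs. Nguyen, Scott and Seymour \cite{NSS23} then obtained a polynomial bound $n^{c_d}$, with $c_d\ge 2^{-2^{O(d)}}$. Recently, Sun, Wang and Zeng \cite{SWZ26} improved the dependence on $d$ to a single exponential. In the other direction, random graphs show only that $c_d=O(1/d)$. An exponential gap thus remained in the binary case. For list learnable classes, it was not clear whether a polynomial bound should hold at all.

In this work we settle both matters.

\section{Overview of results}
\label{sec:overview}

A \emph{$q$-coloring} of a finite set $V$ is a symmetric function $\chi:V\times V\to[q]$. Its rows form a hypothesis class over the domain $V$, and the dimensions of $\chi$ are those of this class. A graph is a $2$-coloring whose diagonal is colored ``non-edge''. We study two questions:
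\begin{enumerate}
\item \emph{How large a monochromatic set must a learnable coloring contain?}
\item \emph{Must a list learnable coloring contain a large set that misses some color?}
\end{enumerate}
Our main result answers the first question.

\begin{theorem}[Bounded DS dimension gives a linear exponent]
\label{thm:main}
Let $d\ge1$. Every $n$-vertex graph of VC dimension at most $d$ has a homogeneous set of size at least
\[
n^{1/(66d)}.
\]
More generally, for $q\ge 2$, every $q$-coloring of $n$ points with DS dimension at most $d$ has a monochromatic set of size at least $n^{1/(132\,dq\lceil\log q\rceil)}$.\footnote{Logarithms are in base $2$ throughout.}
\end{theorem}

The order $1/d$ is best possible (Example~\ref{ex:tight}). The bound holds for all $n$ and $d$, so it can also be read in reverse: a graph whose homogeneous sets have size at most $h$, where $2\le h<n$, has VC dimension at least $\log n/(66\log h)$.

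The main theorem of \cite{NSS23} is a density statement known as the polynomial R\"odl property. We obtain a linear exponent there as well.

\begin{theorem}[Density version]
\label{thm:rodl}
There is an absolute constant $C$ with the following property. For all $d\ge1$ and $\eps\in(0,1/2)$, every $n$-vertex graph $G$ of VC dimension at most $d$ has a set $S$ of at least $\eps^{Cd}n$ vertices such that $G[S]$ or its complement has maximum degree at most $\eps|S|$.
\end{theorem}

A natural guess for the second question is that bounded $k$-DS dimension yields a polynomially large set with only $k$ colors. This fails already for $k=2$, even if we only try to avoid one color out of many.

\begin{theorem}[Bounded $2$-DS dimension is not sufficient]
\label{thm:lists}
Fix $q\ge3$. For every large $n$, there is an explicit $q$-coloring of $n$ points, with $2$-DS dimension at most $2$, in which every set that misses a color has size at most
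\[
2^{O\left(q(\log n)^{5/6}\log\log n\right)}.
\]
\end{theorem}

Say that a family of $q$-colorings has the \emph{Erd\H{o}s--Hajnal property} if, for some $c>0$, each member on $n$ points has a set of size at least $n^c$ that misses a color. The $k$-DS dimension does not increase with $k$. Hence, for $1\le k<q$ and $d\ge2$, Theorems~\ref{thm:main} and~\ref{thm:lists} give a characterization:
\begin{center}
\emph{the $q$-colorings of $k$-DS dimension at most $d$ have the Erd\H{o}s--Hajnal property $\iff k=1$.}
\end{center}
We do not determine the exact growth rate for $k\ge2$; see Remark~\ref{rem:gap}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects definitions and the two known facts about learning that we use. Section~\ref{sec:lists} proves Theorem~\ref{thm:lists}, and can be read independently of the later sections.

The remaining sections prove Theorems~\ref{thm:main} and~\ref{thm:rodl}. We look for a large set that is arranged as a binary tree, with a single color across each split. A split with $g$ levels below it involves about $4^g$ pairs, so we need to predict its colors with error well below $4^{-g}$. We therefore refine a partition of $V$ in rounds. In each round, a point is labeled on about $d\,8^g$ training points from the cell that it occupied $g$ rounds earlier, for every $g$.

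The difficulty is to bound the number of cells after $t$ rounds. Applying Sauer's lemma to each round gives $2^{O(dt^2)}$, which is too weak for a polynomial bound. We cannot apply it to all rounds together, because later training points depend on earlier labels. However, a large training set is determined many rounds before its labels are read. In Section~\ref{sec:sauer}, we prove a version of Sauer's lemma that exploits this delay. In Section~\ref{sec:partitions}, we use it to bound the number of cells by $2^{O(dt)}$. In Section~\ref{sec:sufficient}, a branching random walk through the cells produces the tree.

\subsection{Other related work}

\paragraph{Regularity lemmas.}
A graph of VC dimension $d$ can be partitioned into $\eps^{-O(d)}$ cells so that most pairs of cells are nearly complete or nearly empty. Results of this kind are due to \cite{AFN07,LS10}, and this bound is from \cite{FPS19}. They underlie both \cite{FPS19} and \cite{NSS23}. The latter work also uses an induction on a forbidden bipartite graph, and its exponent deteriorates at each step. Theorem~\ref{thm:partitions} below provides nested partitions that are regular inside every earlier cell, at the cost of a single partition, so we need no induction on the dimension. The idea of seeking a tree-structured set (a cograph) goes back to \cite{EH89}, and is also used in \cite{FPS19,NSS23}.

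\paragraph{More than two colors.}
Erd\H{o}s and Hajnal also posed their conjecture for $q$-colorings that exclude a fixed colored clique; see \cite{CFR17}. Hajebi \cite{Haj26} recently disproved it for every $q\ge3$, for instance with an excluded rainbow triangle when $q\ge4$. That is the closest earlier result to Theorem~\ref{thm:lists}. What is new here is that the dimension is bounded, so that a \emph{bipartite} pattern is excluded. This is a much stronger restriction, and under it the two-color statement is true. Our construction is a three-level version of the Ramsey colorings of Frankl and Wilson \cite{FW81}, with several primes as in \cite{Alo98,Gro00}. Its extra color plays the role of ``undefined'' in a partial concept class \cite{AHHM21}. Partial classes were used earlier to prove lower bounds for list learning in \cite{HMW24}.

\section{Preliminaries and Definitions}
\label{sec:prelim}

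\paragraph{Notation.}
For a coloring $\chi$ of $V$ and a point $y\in V$, we write $h_y=\chi(y,\cdot)$ and $\mcH_\chi=\{h_y:y\in V\}$. The diagonal of $\chi$ matters only in defining this class. A set is \emph{monochromatic} if all pairs of its distinct elements have the same color, and it \emph{misses} a color if no such pair has that color. We write $x\sim B$ for a uniformly random element of $B$. For a partition $\mcP$, the cell containing $y$ is $\mcP(y)$.

\subsection{Dimensions and learnability}

\begin{definition}[$k$-DS dimension \cite{DS14,CP23}]
A class $\mcH\subseteq[q]^V$ \emph{$k$-DS shatters} a sequence $X\in V^m$ if there is a nonempty $F\subseteq\mcH|_X$ with the following property. For every $f\in F$ and $i\in[m]$, at least $k$ members of $F$ differ from $f$ in coordinate $i$ and nowhere else. The $k$-DS dimension is the largest length of such a sequence.
\end{definition}

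The case $k=1$ is the DS dimension, which equals the VC dimension when $q=2$. We use two known facts. For graphs, only the classical binary case of the first is needed.

\begin{fact}[One-inclusion learner; \cite{HLW94} for $q=2$, \cite{DS14,Pab26} in general]
\label{fact:oig}
Let $V$ be finite, and let $\mcH\subseteq[q]^V$ have DS dimension at most $d$. There is a deterministic learner $\mcA$ such that, for every distribution $\mu$ on $V$, every $h\in\mcH$ and every $m\ge1$,
\[
\Pr_{X\sim\mu^m,\ x\sim\mu}\big[\mcA(X,h|_X)(x)\ne h(x)\big]\le\frac{d}{m+1}.
\]
\end{fact}

\begin{fact}[Sauer's lemma for the DS dimension \cite{HMMS26}]
\label{fact:sauer}
If $\mcH\subseteq[q]^m$ has DS dimension at most $d$, where $q\ge2$ and $1\le d\le m$, then
\[
|\mcH|\le\sum_{i=0}^{d}\binom mi(q-1)^i\le\left(\frac{em(q-1)}{d}\right)^d.
\]
\end{fact}

The following standard example (cf.\ \cite{FPS19}) shows that Theorem~\ref{thm:main} is tight for graphs.

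\begin{example}
\label{ex:tight}
Fix $d\ge6$, let $m=d+1$, and take the random graph with edge probability $n^{-5/d}$. If an $m$-set is shattered, then each of its $m$ subsets of size $d$ is the trace of a neighborhood. This gives at least $md/2$ edges on at most $2m$ vertices. A clique of size $m$ does too. The probability that such a subgraph exists is $O_d(n^{2m-5m/2})=o(1)$. Also, with high probability, all independent sets have size $O(n^{5/d}\log n)$. So there are graphs of VC dimension at most $d$ whose homogeneous sets all have size $O(n^{5/d}\log n)$.
\end{example}

\subsection{Hierarchical sets}

\begin{definition}[Hierarchical set]
A nonempty set $U$ is \emph{hierarchical} for a coloring if its elements can be identified with the leaves of a rooted binary tree so that the color of two distinct elements depends only on their lowest common ancestor.
\end{definition}

For two colors, these are the sets that induce cographs. The next lemma is well known.

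\begin{lemma}
\label{lem:hier}
A hierarchical set $U$ in a $q$-coloring has a monochromatic subset of size at least $|U|^{1/q}$.
\end{lemma}
\begin{proof}
Let $\omega_c(U)\ge 1$ be the largest size of a subset all of whose pairs have color $c$. We show by induction that $\prod_c\omega_c(U)\ge|U|$. This is clear if $|U|=1$. Otherwise, the root splits $U$ into hierarchical sets $U_0,U_1$, with a single color $c$ between them. Then $\omega_c(U)=\omega_c(U_0)+\omega_c(U_1)$, and $\omega_{c'}(U)\ge\max\{\omega_{c'}(U_0),\omega_{c'}(U_1)\}$ for every other color $c'$. Hence the product for $U$ is at least the sum of the products for $U_0$ and $U_1$.
\end{proof}

\section{Bounded \texorpdfstring{$2$}{2}-DS dimension is not sufficient}
\label{sec:lists}

This section proves Theorem~\ref{thm:lists}. We name the colors $1,\dots,q-1$ and $\star$. Let $p$ be an integer large enough that $(p,2p]$ contains distinct primes $p_1,\dots,p_{q-1}$. Put
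\[
a=p^2,\qquad V=\{0,1\}^{[a]\times[a]\times[a]}.
\]
A point $x\in V$ consists of $a$ \emph{blocks} $x_i$, and each block consists of $a$ \emph{words} $x_{ij}\in\{0,1\}^a$. We attach $a^2+a+1$ \emph{counts} to a pair $x,y$:
\begin{align*}
\Delta_{ij}(x,y)&=|\{l:x_{ijl}\ne y_{ijl}\}|,\\
\Delta_i(x,y)&=|\{j:x_{ij}\ne y_{ij}\}|,\\
\Delta(x,y)&=|\{i:x_i\ne y_i\}|.
\end{align*}
Set $\chi(x,y)=c$ if $x\ne y$ and $p_c$ divides every count of the pair. All remaining pairs get the color $\star$.

Every count is at most $p^2$, so a nonzero count is divisible by at most one of our primes. This shows that $\chi$ is well defined. It also gives the following.

\begin{observation}
\label{obs:count}
If $\chi(x,y)\ne\star$, then the value of any one nonzero count of $x,y$ determines $\chi(x,y)$.
\end{observation}

We begin with the dimension.

\begin{lemma}
\label{lem:triple}
Any three points of $V$, not necessarily distinct, can be named $x,y,z$ so that the following holds for some color $c_0$. If $v\in V$ and none of $\chi(v,x),\chi(v,y),\chi(v,z)$ is $\star$, then
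\[
\chi(v,x)=\chi(v,y)\qquad\text{or}\qquad\chi(v,z)=c_0.
\]
\end{lemma}
\begin{proof}
Call $v$ \emph{separating} if none of the three colors is $\star$ and $\chi(v,x)\ne\chi(v,y)$. By Observation~\ref{obs:count}, it suffices to find a count of the pair $v,z$ that takes the same nonzero value for all separating $v$.

\paragraph{Case 1:} In some word position $(i,j)$, exactly two of the points agree.

Name the points so that $x_{ij}=y_{ij}\ne z_{ij}$. If $v_{ij}\ne x_{ij}$, then $\Delta_{ij}(v,x)=\Delta_{ij}(v,y)\ne0$, so $v$ is not separating. Thus every separating $v$ has $v_{ij}=x_{ij}$, and hence $\Delta_{ij}(v,z)=\Delta_{ij}(x,z)\ne0$.

\paragraph{Case 2:} In every word position, the three points are all equal or pairwise distinct.

Name the points arbitrarily. For every $i$, we have $\Delta_i(x,y)=\Delta_i(x,z)=\Delta_i(y,z)$. Let $v$ be separating; in particular, $x\ne y$. Consider a block $i$.
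\begin{itemize}
\item Suppose $x_i=y_i$, so that $z_i=x_i$ too. Then $v_i=z_i$, since otherwise $\Delta_i(v,x)=\Delta_i(v,y)\ne0$.
\item Suppose $x_i\ne y_i$. Then $v_i\ne z_i$, since otherwise $\Delta_i(v,x)=\Delta_i(z,x)=\Delta_i(z,y)=\Delta_i(v,y)\ne0$.
\end{itemize}
It follows that $\Delta(v,z)=\Delta(x,y)\ne0$.
\end{proof}

\begin{corollary}
\label{cor:dim}
The $2$-DS dimension of $\chi$ is at most $2$.
\end{corollary}
\begin{proof}
Suppose that $F$ witnesses the $2$-DS shattering of a sequence of length at least $3$. Apply Lemma~\ref{lem:triple} to three of its entries. Starting from any $f\in F$, we can reset a single coordinate to avoid any two given values while staying in $F$. First make the value at $z$ avoid $\star$ and $c_0$. Next make the value at $y$ avoid $\star$. Finally make the value at $x$ avoid $\star$ and the value at $y$. The resulting member of $F$ contradicts the lemma.
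\end{proof}

We now bound the sets that miss a color. Let $R=2^{24p^5\log p}$.

\begin{lemma}
\label{lem:rank}
A set that misses a color $c\ne\star$ has size at most $R$.
\end{lemma}
\begin{proof}
Over the field with $p_c$ elements, define the $V\times V$ matrix
\[
M(x,y)=\prod_{\Gamma}\big(1-\Gamma(x,y)^{p_c-1}\big),
\]
where $\Gamma$ ranges over all the counts. By Fermat's little theorem, $M(x,y)$ is $1$ if $x=y$ or $\chi(x,y)=c$, and is $0$ otherwise. A set that misses $c$ therefore indexes an identity submatrix, and its size is at most the rank of $M$.

For each $\beta\in\{1,a,a^2\}$, there are $a^2/\beta$ counts that compare pieces of $\beta$ bits. Such a count is a sum of $a$ matrices with at most $2^\beta$ distinct rows each, so its rank is at most $a2^\beta$. Rank is submultiplicative under entrywise products. Hence the factor $1-\Gamma^{p_c-1}$ has rank at most $1+(a2^\beta)^{p_c-1}\le(a2^\beta)^{2p}$, and
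\[
\log\operatorname{rank}M\le2p\sum_{\beta\in\{1,a,a^2\}}\frac{a^2}{\beta}(\beta+\log a)\le12pa^2\log a=24p^5\log p.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:star}
A nonempty set $S$ that misses $\star$ is hierarchical, and has size at most $R^q$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $|S|$. Suppose that for every $i$, the map $x\mapsto x_i$ is constant or injective on $S$. Then $\Delta$ has the same value on all distinct pairs in $S$. So $S$ is monochromatic, and hence hierarchical.

Otherwise, some block $i$ partitions $S$ into more than one but fewer than $|S|$ classes. Between any two classes, $\Delta_i$ is constant and nonzero, so the color is constant. By induction, each class is hierarchical, and so is a set of representatives of the classes. In the tree of the representatives, replace each leaf by the tree of its class. This gives a tree for $S$.

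Since $q\ge3$, a monochromatic set misses some color other than $\star$. Lemmas~\ref{lem:hier} and~\ref{lem:rank} now give $|S|^{1/q}\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
We have $|V|=2^{p^6}$. Take $p=\lceil(\log n)^{1/6}\rceil$ and restrict $\chi$ to any $n$ points. Restriction cannot increase the dimension, so Corollary~\ref{cor:dim} and Lemmas~\ref{lem:rank} and~\ref{lem:star} give the theorem.
\end{proof}

\begin{remark}
For $q=3$, read the colors $1,2$ as binary labels and $\star$ as ``undefined''. By Lemma~\ref{lem:triple}, the rows then form a partial concept class of VC dimension at most $2$. So the theorem of \cite{NSS23} does not extend to partial classes either.
\end{remark}

\begin{remark}
\label{rem:gap}
For $k<q$, a bound on the $k$-DS dimension excludes a fixed colored clique. The theorem of Erd\H{o}s and Hajnal \cite{EH89} then gives a set of size $2^{\Omega(\sqrt{\log n})}$ that misses a color. For $k\ge2$, we leave open where the correct power of $\log n$ lies between $1/2$ and $5/6$.
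\end{remark}

\section{A generalization of Sauer's lemma for delayed queries}
\label{sec:sauer}

Sauer's lemma \cite{Sau72} bounds the number of ways in which a class can answer queries that are fixed in advance. It fails for adaptive queries: thresholds have VC dimension $1$, yet $m$ steps of binary search have $2^m$ outcomes. We need an intermediate setting, in which a query may depend on earlier answers but must be posed some time before it is answered.

\begin{definition}[Schedule]
A \emph{schedule} is a finite set $I$ of \emph{slots}, where each slot $i$ has an interval $[s_i,r_i]$ of integer rounds. The slot is \emph{open} in round $\tau$ if $s_i\le\tau\le r_i$. For $w\in\{0,1\}^I$, the \emph{history} $w_{<\tau}$ is the restriction of $w$ to the slots with $r_i<\tau$.
\end{definition}

We think of the query in slot $i$ as being chosen at the start of round $s_i$ and answered at the end of round $r_i$. Given the history, the open queries are then fixed, so a dimension bound applies to them. As usual, a set of binary vectors \emph{shatters} a set of coordinates if it realizes every pattern on them.

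\begin{theorem}[Sauer's lemma for delayed queries]
\label{thm:sauer}
Let $I$ be a schedule and let $W\subseteq\{0,1\}^I$. Suppose that for every round $\tau$ and every history $\pi$, the set $\{w\in W:w_{<\tau}=\pi\}$ does not shatter any $D+1$ slots that are open in round $\tau$. Then
\[
|W|\le\big|\{J\subseteq I:\text{ in every round, at most $D$ slots of $J$ are open}\}\big|.
\]
\end{theorem}

The proof builds on the linear-algebraic proofs of Sauer's lemma \cite{FP83,Smo97}, with a lexicographic order on monomials as in \cite{ARS02}.

\begin{proof}
Call the sets $J$ on the right-hand side \emph{light}. Order the slots by nondecreasing $r_i$, breaking ties arbitrarily. For distinct $J',J\subseteq I$, write $J'\prec J$ if the last slot of their symmetric difference lies in $J$. This is a total order.

The monomials $m_J(w)=\prod_{i\in J}w_i$ span the space of real functions on $W$, which has dimension $|W|$. We will show that if $J$ is not light, then $m_J$ agrees on $W$ with a linear combination of monomials $m_{J'}$ with $J'\prec J$. By induction along $\prec$, the light monomials then span the space, which proves the theorem.

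Suppose that $J$ contains a set $K$ of $D+1$ slots that are all open in round $\tau$. For each history $\pi$, choose a pattern $\sigma(\pi)\in\{0,1\}^K$ that is not realized by any $w\in W$ with $w_{<\tau}=\pi$. Every $w\in W$ differs from $\sigma(w_{<\tau})$ in some slot of $K$, and so
\[
\prod_{i\in K}\big(w_i-1+\sigma_i(w_{<\tau})\big)=0.
\]
Expanding the product, we obtain functions $c_{K'}$ of the history such that
\[
m_K(w)=\sum_{K'\subsetneq K}c_{K'}(w_{<\tau})\,m_{K'}(w)\qquad\text{for all }w\in W.
\]
Write each $c_{K'}$ as a linear combination of monomials $m_E$, where $E$ consists of slots with $r_i<\tau$. Multiply both sides by $m_{J\setminus K}$, and use $w_i^2=w_i$. This expresses $m_J$ through monomials indexed by sets
\[
J'=(J\setminus K)\cup K'\cup E.
\]
The symmetric difference of $J$ and $J'$ is $(K\setminus K')\cup(E\setminus J)$. Here $K\setminus K'$ is nonempty. Every slot of $K$ has $r_i\ge\tau$, and so comes after every slot of $E$. Hence the last slot of the symmetric difference lies in $K\subseteq J$, that is, $J'\prec J$.
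\end{proof}

\begin{remark}
When all the intervals are equal, this is Sauer's lemma. The bound is attained for every schedule, by taking $W$ to be the indicator vectors of the light sets.
\end{remark}

\section{Nested partitions with small error at every scale}
\label{sec:partitions}

From now on, $\chi$ is a $q$-coloring of an $n$-element set $V$, with DS dimension at most $d$, where $d\ge1$. Put $b=\lceil\log q\rceil$ and
\[
D=\begin{cases}d&\text{if }q=2,\\ 4bd&\text{if }q\ge3.\end{cases}
\]
The goal of this section is the following theorem.

\begin{theorem}[Nested regularity]
\label{thm:partitions}
There are partitions $\mcP_0=\{V\},\mcP_1,\mcP_2,\dots$ of $V$, each refining the previous one, with these two properties.
\begin{enumerate}
\item For every $t$, we have $|\mcP_t|\le2^{9Dt}$.
\item For all $s<t$ and every $B\in\mcP_s$, there are functions $f_C:V\to[q]$, one for each cell $C\in\mcP_t$ inside $B$, such that for independent $x,y\sim B$,
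\[
\Pr\big[\chi(y,x)\ne f_{\mcP_t(y)}(x)\big]\le\frac{8^{-(t-s)}}{16}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $g\ge1$, let $m_g=16d\cdot8^g$. Given a nonempty $B\subseteq V$, apply Fact~\ref{fact:oig} to $\mcH_\chi$ and the uniform distribution on $B$, and average over the targets $h_y$ with $y\sim B$. We find a single training sequence $X=X(B,g)\in B^{m_g}$ such that
\begin{equation}
\label{eq:train}
\Pr_{x,y\sim B}\big[\mcA(X,h_y|_X)(x)\ne\chi(y,x)\big]\le\frac d{m_g+1}\le\frac{8^{-g}}{16}.
\end{equation}
Fix such a sequence for every $B$ and $g$.

Suppose that $\mcP_0,\dots,\mcP_r$ have been defined. In round $r$, we define $\mcP_{r+1}$ as follows. Two points $y,y'$ share a cell of $\mcP_{r+1}$ if they share a cell of $\mcP_r$, and $h_y$ and $h_{y'}$ agree on each of the sequences
\[
X\big(\mcP_s(y),\,r+1-s\big),\qquad s=0,\dots,r.
\]

\paragraph{Bounding the error:}
Let $s<t$ and $B\in\mcP_s$. All points of a cell $C\in\mcP_t$ inside $B$ give the same labels to $X(B,t-s)$. Let $f_C$ be the output of $\mcA$ on this labeled sequence. The second property is then \eqref{eq:train} with $g=t-s$.

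\paragraph{Encoding the cells:}
Fix $t\ge1$, and encode the colors by distinct strings of $b$ bits. Create a slot $(s,r,j,l)$, with interval $[s,r]$, for all
\[
0\le s\le r<t,\qquad j\in[m_{r+1-s}],\qquad l\in[b].
\]
The \emph{transcript} $w(y)$ of a point $y$ holds, in this slot, the $l^{\text{th}}$ bit of the label that $h_y$ gives to the $j^{\text{th}}$ entry of $X(\mcP_s(y),r+1-s)$. Let $W=\{w(y):y\in V\}$. By induction on $\tau\le t$, two points share a cell of $\mcP_\tau$ exactly when their transcripts have the same history before round $\tau$. In particular, $|\mcP_t|=|W|$.

We check the hypothesis of Theorem~\ref{thm:sauer}. Fix a round $\tau$ and a history $w(y)_{<\tau}$. This fixes $\mcP_s(y)$ for every $s\le\tau$. Hence each slot that is open in round $\tau$ reads a fixed bit of $h_y$ at a fixed point of $V$. If $q=2$, no $D+1$ such slots are shattered, because the VC dimension is at most $D$. If $q\ge3$, then $b\ge2$, and Fact~\ref{fact:sauer} shows that the number of patterns on any $D$ such slots is at most
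\[
\big(4eb(q-1)\big)^d<\big(8^b\cdot2^b\big)^d=2^D.
\]
So the hypothesis holds in both cases.

\paragraph{Counting the cells:}
The \emph{length} $\ell_i$ of a slot $i$ is the number of rounds in which it is open. There are $t$ rounds, so a light set of slots has total length at most $Dt$. The number of slots of length $g$ is at most $tbm_g\le16Dt\cdot8^g$, since $bd\le D$. Therefore, by Theorem~\ref{thm:sauer},
\begin{align*}
|W|&\le\sum_{J\subseteq I}256^{\,Dt-\sum_{i\in J}\ell_i}
=256^{Dt}\prod_{i\in I}\big(1+256^{-\ell_i}\big)\\
&\le256^{Dt}\exp\Big(16Dt\sum_{g\ge1}32^{-g}\Big)
=\big(256\,e^{16/31}\big)^{Dt}\le2^{9Dt}.\qedhere
\end{align*}
\end{proof}

We will use the second property in the following form.

\begin{corollary}
\label{cor:four}
Let $s<t$ and $B\in\mcP_s$. Let $(x,x')$ and $(y,y')$ be independent random pairs. Suppose that each of the four points is uniform on $B$, and that always $\mcP_t(x)=\mcP_t(x')$ and $\mcP_t(y)=\mcP_t(y')$. Then
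\[
\Pr\big[\chi(x,y)\ne\chi(x',y')\big]\le\frac{8^{-(t-s)}}4.
\]
\end{corollary}
\begin{proof}
Let $\eta=8^{-(t-s)}/16$. Each of $\chi(x,y)$ and $\chi(x',y)$ differs from $f_{\mcP_t(x)}(y)$ with probability at most $\eta$. Since $\chi$ is symmetric, each of $\chi(x',y)$ and $\chi(x',y')$ differs from $f_{\mcP_t(y)}(x')$ with probability at most $\eta$. Outside these four events, $\chi(x,y)=\chi(x',y)=\chi(x',y')$.
\end{proof}

\section{Bounded DS dimension is sufficient}
\label{sec:sufficient}

Fix the partitions of Theorem~\ref{thm:partitions} and an integer $T\ge1$. Consider the complete binary tree of depth $T$, and write $u0,u1$ for the children of a node $u$. We assign to each node $v$ at depth $t$ a random cell $C_v\in\mcP_t$ and a random point $x_v\in C_v$.

\begin{definition}[Branching walk]
The root gets the cell $V$. If a node at depth $t<T$ has the cell $C$, then each of its two children independently draws a uniform point of $C$, and gets the cell of $\mcP_{t+1}$ that contains this point. Once all the cells have been chosen, we draw fresh points $x_v\sim C_v$ independently for all nodes $v$.
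\end{definition}

At each step, a cell is chosen with probability proportional to its size. This gives the following.

\begin{observation}
\label{obs:walk}
Let $u$ be a node at depth $s<T$, and let $B\in\mcP_s$. Then $\Pr[C_u=B]=|B|/n$. Given $C_u=B$, the point $x_v$ is uniform on $B$ for every descendant $v$ of $u$, and the cells and points in the subtree of $u0$ are independent of those in the subtree of $u1$.
\end{observation}

\begin{proposition}
\label{prop:walk}
With probability at least $1/2$, some set of at least $2^{T/2}$ leaves is hierarchical for the coloring $(v,w)\mapsto\chi(x_v,x_w)$.
\end{proposition}
\begin{proof}
Call an internal node $u$ \emph{good} if $\chi(x_v,x_w)$ has the same value for all leaves $v$ in the subtree of $u0$ and all leaves $w$ in the subtree of $u1$. Otherwise call it \emph{bad}. We first show that each $u$ is bad with probability at most $1/4$.

Let $u$ have depth $s$. Take nodes $v$ and $w$ in the subtrees of $u0$ and $u1$, both at depth $s+g<T$, where $g\ge1$. Take a child $v'$ of $v$ and a child $w'$ of $w$. Both $x_v$ and $x_{v'}$ lie in $C_v\in\mcP_{s+g}$, and likewise for $w$. After conditioning on $C_u$, Observation~\ref{obs:walk} and Corollary~\ref{cor:four} give
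\[
\Pr\big[\chi(x_v,x_w)\ne\chi(x_{v'},x_{w'})\big]\le\frac{8^{-g}}4.
\]
For each $g$, there are $4^g$ choices of $(v,w,v',w')$. If none of these events occurs, then by induction on the depth, all pairs of leaves across $u$ have the color $\chi(x_{u0},x_{u1})$. Hence
\[
\Pr[u\text{ is bad}]\le\sum_{g\ge1}4^g\cdot\frac{8^{-g}}4=\frac14.
\]

Let $Z$ be the number of bad ancestors of a leaf, averaged over all the leaves. Then $\E Z\le T/4$, so $Z\le T/2$ with probability at least $1/2$.

Now define sets of leaves $L_u$ from the bottom up. For a leaf, let $L_u=\{u\}$. For a good node, let $L_u=L_{u0}\cup L_{u1}$. For a bad node, let $L_u$ be the larger of $L_{u0}$ and $L_{u1}$. Every $L_u$ is hierarchical. Moreover, for every internal node,
\[
\log|L_u|\ge\mathbf 1[u\text{ is good}]+\frac{\log|L_{u0}|+\log|L_{u1}|}2,
\]
where at a good node we use the inequality of arithmetic and geometric means. Unrolling this recursion, the set at the root has size at least $2^{T-Z}$.
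\end{proof}

It remains to make sure that the points at the leaves are distinct. This is where the bound on the number of cells enters.

\begin{theorem}[Large hierarchical sets]
\label{thm:hier}
The coloring $\chi$ has a hierarchical set of size at least $n^{1/(33D)}$.
\end{theorem}
\begin{proof}
We may assume that $n\ge2$. Let $\theta=(\log n)/(11D)$, so that the required size is $2^{\theta/3}$. If $\theta<3$, any two points suffice. Otherwise, run the walk with $T=\lfloor\theta\rfloor\ge2\theta/3$.

Let $v\ne w$ be leaves whose lowest common ancestor has depth $s$. By Observation~\ref{obs:walk},
\[
\Pr[x_v=x_w]=\sum_{B\in\mcP_s}\frac{|B|}n\cdot\frac1{|B|}=\frac{|\mcP_s|}n\le\frac{2^{9DT}}n.
\]
There are fewer than $4^T/2$ pairs of leaves, and $4^T2^{9DT}\le2^{11DT}\le n$. So the points at the leaves are all distinct with probability greater than $1/2$. Hence, in some outcome, they are distinct and the event of Proposition~\ref{prop:walk} also holds. This gives a hierarchical subset of $V$ of size at least $2^{T/2}\ge2^{\theta/3}$.
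\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:hier} and Lemma~\ref{lem:hier}, there is a monochromatic set of size at least $n^{1/(33Dq)}$. We have $33Dq=66d$ if $q=2$, and $33Dq=132\,dq\lceil\log q\rceil$ if $q\ge3$.
\end{proof}

\subsection{From homogeneous sets to sparse or dense subgraphs}

For the density version, we replace the point at each leaf by a cell around it.

\begin{proof}[Proof of Theorem~\ref{thm:rodl}]
Here $q=2$ and $D=d$. Run the walk with $T=4\lceil\log(8/\eps)\rceil$, and put $\delta=2^{-18dT-T-3}$. For each leaf $v$, let $Q_v=\mcP_{2T}(x_v)$. Since $x_v$ is uniform on $V$,
\[
\Pr\big[|Q_v|<\delta n\big]\le\delta|\mcP_{2T}|\le\frac{2^{-T}}8.
\]
For leaves $v\ne w$, let $\rho_{vw}$ be the fraction of pairs in $Q_v\times Q_w$ whose color differs from $\chi(x_v,x_w)$. Condition on the cell of their lowest common ancestor. Apply Corollary~\ref{cor:four} with $t=2T$, pairing $x_v$ with a uniform point of $Q_v$ and $x_w$ with a uniform point of $Q_w$. This gives $\E\rho_{vw}\le8^{-T}/4$, and therefore $\Pr[\rho_{vw}>2^{-T}]\le4^{-T}/4$.

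By a union bound, with probability at least $3/4$, we have $|Q_v|\ge\delta n$ for all $v$ and $\rho_{vw}\le2^{-T}$ for all $v\ne w$. Fix such an outcome in which the event of Proposition~\ref{prop:walk} also holds. By Lemma~\ref{lem:hier}, there are a color $c$ and a set $L$ of at least $2^{T/4}\ge8/\eps$ leaves such that $\chi(x_v,x_w)=c$ for all distinct $v,w\in L$.

Let $\nu$ be the average of the uniform distributions on the cells $Q_v$ with $v\in L$, and let $m=\delta n$. Then $\nu(x)\le1/m$ for every $x$. For independent $x,y$ drawn from $\nu$,
\[
\Pr[\chi(x,y)\ne c]\le\frac1{|L|}+2^{-T}\le\frac\eps4.
\]
Keep each vertex $x$ independently with probability $m\nu(x)$. Say that two distinct kept vertices \emph{conflict} if their color is not $c$. In expectation, we keep $m$ vertices and at most $\eps m^2/4$ ordered conflicting pairs. Delete every vertex that conflicts with more than $\eps m/2$ others. In expectation, this deletes at most $m/2$ vertices.

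So in some outcome the remaining set $S$ has size at least $m/2$, and each of its vertices conflicts with at most $\eps m/2\le\eps|S|$ others. Finally, $T=O(\log(1/\eps))$, so $\delta/2\ge\eps^{Cd}$ for an absolute constant $C$.
\end{proof}

\end{document}
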